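# Basis Selection with a Varying Regularization Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the regularized FOCUSS algorithm when its regularization parameter changes between iterations. The data are real, there is one measurement vector, and the exponent satisfies $p<1$. For every matrix, data vector and starting point, the iterates converge if and only if the parameters converge or the iterates tend to zero. No rate or monotonicity is required, and the parameters may be chosen adaptively. If the parameters are positive, convergent and fixed in advance, the limit is sparse for almost every starting point. In contrast, parameters of period two can make a nonsparse cycle attracting. Finally, when every $d$ columns are independent, a parameter rule is given that produces the least squares fit on exactly $d$ columns, for almost every data vector and starting point.

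## 1 Introduction

The aim of this paper is to determine which choices of the regularization parameter make the regularized FOCUSS algorithm converge to a sparse solution. Theorem 1 of Rao and Kreutz-Delgado [1] asserts convergence, and sparsity of the stable fixed points, for a constant parameter $\lambda=0$ or $\lambda>\|b\|^2/n$. The remaining constant values were treated in [2]. Both papers also propose changing the parameter during the run, which those theorems do not cover.

We allow an arbitrary sequence $\lambda_k\ge0$. Throughout, the data are real, there is one measurement vector, and $p<1$. Section 3.1 replaces the condition of [1] by a necessary and sufficient one: the iterates converge exactly when $\lambda_k$ converges or the iterates tend to zero. Section 3.2 shows that, for a positive convergent sequence fixed in advance, almost every start leads to a sparse limit. This includes sequences that tend to zero at any speed. An example shows that sparsity can fail on an open set of starts if $\lambda_k$ oscillates. Section 4 takes up the question, left open in [1], of choosing $\lambda_k$ to obtain a prescribed number of nonzero entries, and gives a rule that does so for generic data and starts.

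## 2 Minimizing Diversity Measures

Let $A$ be a real $m\times n$ matrix with columns $a_i$, and let $b\in\mathbb R^m$. No rank condition is imposed. For an index set $T$, we write $A_T$ and $x[T]$ for the corresponding columns and entries. Powers, products, quotients and other scalar functions of vectors act entrywise. We call $x$ *sparse* if the columns indexed by its support are linearly independent. Such a vector has at most $m$ nonzero entries, which is the notion used in [1].

The diversity measure is $\sum_i\varphi(x[i])$, where $\varphi(t)=\frac2p|t|^p$ for $p\ne0$ and $\varphi(t)=2\log|t|$ for $p=0$. Put $\sigma=2-p>1$. The regularized FOCUSS algorithm [1, 3] is

$$x_{k+1}=\Phi(\gamma_k,\lambda_k)\,b,\qquad \gamma_k=|x_k|^\sigma, \tag{1}$$

where, with $\Gamma=\operatorname{diag}(\gamma)$ and $\lambda>0$,

$$\Phi(\gamma,\lambda)=\Gamma A^T(A\Gamma A^T+\lambda I)^{-1}=(\lambda I+\Gamma A^TA)^{-1}\Gamma A^T .$$

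For $\lambda=0$ we take the limit $W(AW)^+$ with $W=\Gamma^{1/2}$, which gives the unregularized algorithm.

Suppose $\gamma>0$. If $\lambda>0$, then $\Phi b$ minimizes $\|b-Ax\|^2+\lambda x^T\Gamma^{-1}x$. If $\lambda=0$, it is the least squares solution with the smallest $x^T\Gamma^{-1}x$. Since $AW$ has constant rank, $\Phi$ is smooth on $\{\gamma>0,\ \lambda\ge0\}$.

We write $\Phi_T$ for the same map formed from $A_T$ and $\gamma[T]$, and put $r_k=b-Ax_k$. Let $r_T$ be the component of $b$ orthogonal to the range of $A_T$, and let $N_T=\{j:a_j^Tr_T\ne0\}$. The letter $C$ denotes constants independent of $k$.

**Lemma 1** *Let $\gamma\ge0$, $\lambda\ge0$, $x^+=\Phi(\gamma,\lambda)b$ and $r^+=b-Ax^+$. For every $T$, with $C$ depending only on $A$ and $b$:*

*(a) $\|\Phi_T\|\le C$.*

*(b) $\lambda x^+=\Gamma A^Tr^+$ and $\|r^+\|^2\le b^Tr^+$.*

*(c) $x^+[T]=\Phi_T\,(b-A_{T^c}x^+[T^c])$.*

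*(d) $|(\Phi_Ta_i)[j]|\le C\gamma[j]/\gamma[i]$ for $i,j\in T$ with $\gamma[i]>0$.*

*(e) If $\gamma[i]\ge c>0$ on $T$, then $|x^+[j]|\le C(\gamma[j]/c+\|x^+[N_T]\|)$ for all $j$.*

*Proof:* By taking limits we may assume $\lambda>0$. Stewart [4] and Todd [5] proved that, if $B$ has full row rank, then $DB^T(BDB^T)^{-1}$ is bounded over all positive diagonal $D$. Taking $B=[A_T\ \ I]$ and $D=\operatorname{diag}(\gamma[T],\lambda,\dots,\lambda)$ gives (a), with zero weights handled by continuity.

We have $r^+=Rb$, where $R=\lambda(A\Gamma A^T+\lambda I)^{-1}$ satisfies $0\preceq R\preceq I$. This gives (b). Solving the rows of $\lambda x^+=\Gamma A^Tr^+$ indexed by $T$ for $x^+[T]$ gives (c). Part (d) follows from (a) and the symmetry $\gamma[i](\Phi_Ta_i)[j]=\gamma[j](\Phi_Ta_j)[i]$.

Part (e) is trivial for $j\in N_T$. Otherwise apply (c) to the complement $U$ of $N_T$, which contains $T$, and write $b=r_T+A_Tv$. Then $\Phi_Ur_T=0$, and (d) and (a) bound the other two terms. ∎

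In particular, the iterates $x_k$, $k\ge1$, are bounded uniformly over all starts and all parameters. Moreover,

$$|x_{k+1}[i]|\le C|x_k[i]|^\sigma/\lambda_k\qquad\text{whenever }\lambda_k>0. \tag{2}$$

## 3 Basis Selection with a Varying Parameter

Earlier analyses rest on the descent of a fixed cost function. This is the case for the unregularized algorithm [3, 6], for constant $\lambda$ [2], for the quality of fit rule of [1], and for the Kurdyka–Łojasiewicz theory of [7]. The reweighted method of [8] varies a smoothing parameter in the weights rather than $\lambda$. Bai, Hu, Wang and Yang [9] prove that damped reweighted algorithms with fixed regularization avoid strict saddle points from almost every start.

Here the iteration is undamped, and the changes in the cost function need not be summable. The main difficulty arises when $\lambda_k\to0$, because a sudden drop in $\lambda_k$ can then revive an entry that had become very small.

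### 3.1 Convergence Results

We begin with three lemmas. The first is a discrete form of a Lyapunov argument familiar from stochastic approximation [10].

**Lemma 2** *Let $w_k$ be a bounded sequence, $V$ a continuous function on the closure of its range, and $F$ a finite set. Suppose that every accumulation point $(\bar w,\hat w)$ of $(w_k,w_{k+1})$ satisfies either $V(\hat w)<V(\bar w)$ or $\hat w=\bar w\in F$. Then $w_k$ converges.*

*Proof:* If $V(w_k)$ does not converge, choose $v\notin V(F)$ strictly between its lower and upper limits. Then $V(w_k)<v\le V(w_{k+1})$ infinitely often, so some accumulation point has $V(\bar w)\le v\le V(\hat w)$. This forces $v\in V(F)$, a contradiction.

Thus $V(w_k)$ converges, and every accumulation point has $\hat w=\bar w\in F$. Hence $w_{k+1}-w_k\to0$ and $w_k$ approaches the finite set $F$, so $w_k$ converges. ∎

Let $F_S(\lambda)$ be the set of $x\in\mathbb R^S$ that have no zero entry and satisfy $x=\Phi_S(|x|^\sigma,\lambda)b$. These are the fixed points with support $S$.

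**Lemma 3** *The set $F_S(\lambda)$ is finite for every $S$ and every $\lambda\ge0$.*

*Proof:* Write $A$ for $A_S$. After changing signs of columns, it suffices to count positive fixed points. For $\lambda=0$, each is a critical point of the strictly concave function $\sum\varphi(x[j])$ on the convex set of positive least squares solutions. So there is at most one.

Let $\lambda>0$ and $\alpha=1-p$. For $\omega\in\mathbb C^S$ with entries of modulus one, define the holomorphic map

$$f_\omega(u)=A^T(b-Ae^u)-\lambda\,\omega\, e^{-\alpha u},\qquad u\in\mathbb C^S.$$

By Lemma 1(b), the positive fixed points are the vectors $e^u$ with $u$ a real zero of $f_{\mathbf 1}$.

We first show that $e^{-\alpha u}$ is bounded over all zeros of all the $f_\omega$. Given a zero, let $T=\{j:\operatorname{Re}u[j]\ge0\}$ and $r=b-Ae^u$. The entries of $A_T^Tr$ have modulus at most $\lambda$, which bounds the component of $r$ in the range of $A_T$. The orthogonal component is that of $b-A_{T^c}e^{u[T^c]}$, which is also bounded. Hence $r$ is bounded, and so is $e^{-\alpha u}=A^Tr/(\lambda\omega)$.

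Together with Lemma 1(a), this makes the real zeros of $f_{\mathbf 1}$ a compact set. It is therefore enough to prove that

$$\mathcal K=\{(u,\omega):u\text{ is a nonisolated zero of }f_\omega\}$$

is empty. We use two standard facts [11]. A compact analytic subset of an open ball is finite. Through a nonisolated point of an analytic set there passes a nonconstant holomorphic disc contained in the set.

The set $\mathcal K$ is closed. Indeed, an isolated zero of $f_\omega$ is surrounded by a sphere containing no zero of $f_{\omega'}$ for $\omega'$ near $\omega$, and the first fact applies inside this sphere.

Suppose $\mathcal K$ is nonempty, and consider

$$\psi(u)=\sum_j|g_j(u)|^2,\qquad g_j(u)=\exp\Big(-\alpha u[j]-\alpha\sum_lu[l]\Big).$$

Since $e^{-\alpha u}$ is bounded on $\mathcal K$, so is $\psi$, and $\operatorname{Re}u$ is bounded on the part of $\mathcal K$ where $\psi\ge\delta>0$. A shift of $\operatorname{Im}u[j]$ by $2\pi$ can be absorbed in $\omega[j]$ and leaves $\psi$ unchanged. Thus $\psi$ attains its maximum on $\mathcal K$.

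Take a nonconstant holomorphic disc of zeros through a maximizer, with the same $\omega$. It lies in $\mathcal K$. On this disc $\psi$ is subharmonic with an interior maximum, so it is constant. Its Laplacian $4\sum_j|g_j'|^2$ therefore vanishes. Every $u[j]+\sum_lu[l]$ is then constant on the disc, and hence so is $u$. This is a contradiction. ∎

**Lemma 4** *If $\lambda_k\to\lambda<\infty$, there is a set $S$ such that $x_k[S^c]\to0$ and $\liminf_k|x_k[i]|>0$ for $i\in S$. If $\lambda=0$, then also $r_k\to r_S$.*

*Proof:* If $\lambda>0$, then (2) gives $|x_{k+1}[i]|\le C|x_k[i]|^\sigma$ for large $k$. An entry that falls below a fixed threshold at such a time is at least halved at every later step. This proves the claim.

Let $\lambda=0$. Consider an accumulation point $(\bar r,\hat r)$ of $(r_k,r_{k+1})$. Pass to a further subsequence along which $x_k\to\bar x$, and let $T$ be the support of $\bar x$. Lemma 1(b) gives $A_T^T\hat r=0$ and

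$$\|\hat r\|^2\le b^T\hat r=r_T^T\hat r .$$

Hence $\|\hat r\|\le\|r_T\|\le\|\bar r\|$, and $\|\hat r\|=\|\bar r\|$ only if $\hat r=r_T=\bar r$. Apply Lemma 2 with $V$ the norm and $F$ the set of all $r_T$. It shows that $r_k$ converges to some $r^*$.

It follows that $r^*=r_T$ for the support $T$ of every accumulation point of $x_k$. All these supports avoid $N=\{j:a_j^Tr^*\ne0\}$, so $x_k[N]\to0$.

Choose $S$ minimal under inclusion among these supports, and put $\epsilon_k=\|x_k[S^c]\|_\infty$. There are $c,\epsilon>0$ such that, for large $k$, the inequality $\epsilon_k\le\epsilon$ implies $\gamma_k[i]\ge c$ on $S$. Otherwise some accumulation point would have support strictly inside $S$. For such $k$, Lemma 1(e) gives

$$\epsilon_{k+1}\le C\epsilon_k^\sigma+C\|x_{k+1}[N]\|.$$

Decrease $\epsilon$ so that $C\epsilon^{\sigma-1}\le1/2$. The last term tends to zero, and $\epsilon_k\le\epsilon$ infinitely often. So eventually $\epsilon_k\le\epsilon$ for all $k$, and $\epsilon_{k+1}\le\epsilon_k/2+o(1)$. Hence $\epsilon_k\to0$, and the lower bound on $S$ holds for all large $k$. ∎

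**Theorem 1** *Let $p<1$, and let $A$, $b$, $x_0$ and $\lambda_k\ge0$ be arbitrary. The sequence (1) converges if and only if $\lambda_k$ converges to a finite limit or $x_k\to0$. If $\lambda_k\to\lambda<\infty$, the limit is a fixed point of the algorithm with parameter $\lambda$. If $\lambda_k\to\infty$, the limit is zero.*

*Proof:* If $x_k\to x^*$ with $x^*[i]\ne0$, then by Lemma 1(b)

$$\lambda_k=\gamma_k[i]\,a_i^Tr_{k+1}/x_{k+1}[i]$$

converges. This proves necessity. The case $\lambda_k\to\infty$ follows from (2).

Let $\lambda_k\to\lambda<\infty$. Take $S$ from Lemma 4, and assume that it is nonempty, since otherwise $x_k\to0$. By Lemma 1(a) and (c), every accumulation point $(\bar x,\hat x)$ of $(x_k[S],x_{k+1}[S])$ satisfies $\hat x=\Phi_S(\bar\gamma,\lambda)b$, where $\bar\gamma=|\bar x|^\sigma$. Neither vector has a zero entry. Since $\varphi$ is a concave function of $t^2$,

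$$\varphi(\hat x[i])-\varphi(\bar x[i])\le(\hat x[i]^2-\bar x[i]^2)/\bar\gamma[i]. \tag{3}$$

For $\lambda>0$ put $V(x)=\|b-A_Sx\|^2+\lambda\sum_i\varphi(x[i])$. For $\lambda=0$ put $V(x)=\sum_i\varphi(x[i])$, and note that $\bar x$ is a least squares solution on $S$ because $r_k\to r_S$.

In either case $\hat x$ is the unique minimizer of the quadratic problem described in Section 2, and $\bar x$ is admissible for that problem. So (3) gives $V(\hat x)<V(\bar x)$ unless $\hat x=\bar x\in F_S(\lambda)$. Lemmas 2 and 3 complete the proof. ∎

### 3.2 Sparsity Results

In this section $\lambda_k>0$ is a sequence fixed independently of $x_0$. As in [12, 9], we combine a local instability argument with the preservation of null sets under preimages. The additional work is to control the vanishing entries when $\lambda_k\to0$.

It may happen that $(\Phi(\gamma,\lambda)b)[i]$ vanishes for all $\gamma$. This property does not depend on $\lambda>0$, because $\Phi(t\gamma,t\lambda)=\Phi(\gamma,\lambda)$. Such an entry is zero after one step, and by Lemma 1(c) it never affects the others. We delete these columns.

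**Lemma 5** *For almost every $x_0$, no iterate has a zero entry. If $\mathcal N$ is a null set, then so is $\{x_0:|x_K|\in\mathcal N\}$ for every $K$.*

*Proof:* Each entry of $x^+=\Phi(|x|^\sigma,\lambda)b$ is analytic in $|x|>0$ and is not identically zero. It therefore vanishes only on a null set. Differentiation gives

$$\frac{\partial x^+}{\partial x}=\sigma(I-\Phi A)\operatorname{diag}(x^+/x). \tag{4}$$

For $\lambda>0$ the matrix $I-\Phi A=\lambda(\lambda I+\Gamma A^TA)^{-1}$ is invertible. So each step is a local diffeomorphism off a closed null set, and preimages of null sets are null. Both claims follow by induction. ∎

**Lemma 6** *Let $\lambda_k\to\lambda<\infty$, and suppose that $x_k\to x^*$ for a set of starts of positive measure. Let $S$ be the support of $x^*$ and $r^*=b-Ax^*$. Then there are a compact set $E$ of positive measure and a partition $S^c=H\cup G$ such that the following hold uniformly for $x_0\in E$:*

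*(i) $x_k\to x^*$.*

*(ii) For $j\in H$, the quantity $|a_j^Tr_{k+1}|/\lambda_k$ is bounded for large $k$.*

*(iii) For $j\in G$, the ratio $t_k[j]=|x_k[j]|/s_k$ tends to a constant $t^*[j]$ with $t^*[j]^{\sigma-1}|a_j^Tr^*|\in\{0,1\}$.*

*Here $G$ is empty if $\lambda>0$. If $G$ is nonempty, $s_k$ is a fixed positive sequence with $s_k\to0$ and $s_{k+1}=s_k^\sigma/\lambda_k$.*

*Proof:* Discard the starts that produce a zero entry. By Egorov's theorem and inner regularity, any finite number of pointwise limits can be made uniform on a compact subset of positive measure.

If $\lambda>0$, take $H=S^c$. Now let $\lambda=0$. Then $r^*=r_S$, and we put $N=N_S$. For large $k$, Lemma 1(b) and (e) give

$$\frac{|a_j^Tr_{k+1}|}{\lambda_k}=\frac{|x_{k+1}[j]|}{\gamma_k[j]},\qquad |x_{k+1}[j]|\le C\gamma_k[j]+C\|x_{k+1}[N]\|. \tag{5}$$

If $N$ is empty, we can again take $H=S^c$.

Suppose $N$ is nonempty. For $s>0$, define $s_0=s$ and $s_{k+1}=s_k^\sigma/\lambda_k$. For every $j$,

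$$t_{k+1}[j]=t_k[j]^\sigma\,|a_j^Tr_{k+1}|. \tag{6}$$

For $j\in N$, the numbers $h_k=\log|a_j^Tr_{k+1}|$ converge to $h=\log|a_j^Tr^*|$. Solving (6) gives

$$\log t_k[j]=\sigma^k(\ell_j-\log s)-\frac h{\sigma-1}+o(1),\qquad \ell_j=\log|x_0[j]|+\sum_{l\ge0}\sigma^{-l-1}h_l. \tag{7}$$

Let $\mathcal I$ be the set of $s$ for which $s_k\to0$. It does not depend on $x_0$, and it is an interval because $s_k$ increases with $s$. Since $x_k[j]\to0$, equation (7) shows that $e^{\ell_j}\in\mathcal I$.

The interval $\mathcal I$ has a countable subset such that every point of $\mathcal I$ is at most some point of the subset. We can therefore fix one $s\in\mathcal I$ such that, on a set of starts of positive measure, $\ell_j\le\log s$ for all $j\in N$. On this set, (7) shows that $t_k[j]$ tends to $0$ or to $|a_j^Tr^*|^{-1/(\sigma-1)}$.

For $j\notin N\cup S$, the last factor in (6) tends to zero. So $t_k[j]\to0$ if it has a bounded subsequence, and $t_k[j]\to\infty$ otherwise.

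There are finitely many patterns of limits. Fix one that occurs with positive measure, and make the convergence uniform. Let $H$ consist of the $j\notin S$ with $t_k[j]\to\infty$, and let $G$ be the rest of $S^c$. Then (iii) holds. For $j\in H$ we have $\|x_{k+1}[N]\|\le Cs_{k+1}=o(|x_{k+1}[j]|)$, so (5) gives (ii). ∎

**Theorem 2** *Let $p<1$, let $A$ and $b$ be arbitrary, and fix a positive sequence $\lambda_k\to\lambda\in[0,\infty]$. For almost every $x_0$, the sequence (1) converges to a sparse vector $x^*$. If $0<\lambda<\infty$, the limit also satisfies the second order condition*

$$A_S^TA_S\succeq(1-p)\lambda\operatorname{diag}(|x^*[S]|^{p-2})$$

*on its support $S$, for almost every $x_0$.*

*Proof:* By Theorem 1 we may assume $\lambda<\infty$. By Lemma 3 there are finitely many possible limits. Let $x^*\ne0$ be one that attracts a set of positive measure, and put

$$\Phi^*=\Phi_S(|x^*[S]|^\sigma,\lambda),\qquad M=\sigma(I-\Phi^*A_S).$$

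The matrix $M$ is similar to a symmetric matrix with eigenvalues in $[0,\sigma]$, and it acts as multiplication by $\sigma$ on $\ker A_S$. We show that its eigenvalues are at most one. This gives $\ker A_S=\{0\}$. For $\lambda>0$ it is also equivalent to the stated inequality, since $M=\sigma\lambda(\lambda I+\operatorname{diag}(|x^*[S]|^\sigma)A_S^TA_S)^{-1}$.

Take $E$, $H$ and $G$ from Lemma 6, and use the coordinates

$$\zeta_k=(x_k[S],\ |x_k[H]|,\ t_k[G]).$$

Consider two runs $x_k,\tilde x_k$ started in $E$, and put $\Delta_k=\zeta_k-\tilde\zeta_k$. All error terms below are uniform over such pairs. Subtracting the two instances of Lemma 1(b) gives the exact identity

$$x_{k+1}-\tilde x_{k+1}=(I-\Phi(\gamma_k,\lambda_k)A)v_k,\qquad v_k[j]=(\gamma_k[j]-\tilde\gamma_k[j])\frac{a_j^T\tilde r_{k+1}}{\lambda_k}.$$

The entries of $v_k$ are estimated as follows.

- For $j\in S$, the last factor equals $\tilde x_{k+1}[j]/\tilde\gamma_k[j]$. Hence $v_k[j]=(\sigma+o(1))\Delta_k[j]$.
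- For $j\in H$, the last factor is bounded and both entries tend to zero. Since $\sigma>1$, we get $v_k[j]=o(|\Delta_k[j]|)$.
- For $j\in G$, we have $v_k[j]=s_{k+1}(t_k[j]^\sigma-\tilde t_k[j]^\sigma)\,a_j^T\tilde r_{k+1}=o(|\Delta_k[j]|)$.

By Lemma 1(d), the rows of $\Phi(\gamma_k,\lambda_k)A_S$ outside $S$ tend to zero. By Lemma 1(c), applied with $a_i$ in place of $b$, its rows in $S$ tend to $\Phi^*A_S$. Consequently

$$x_{k+1}-\tilde x_{k+1}=(M\Delta_k[S],\,0,\,0)+o(\|\Delta_k\|).$$

If $G$ is nonempty, then $\lambda=0$ and $A_SM=0$, so $r_{k+1}-\tilde r_{k+1}=o(\|\Delta_k\|)$. Equation (6) then gives, for $j\in G$,

$$\Delta_{k+1}[j]=\sigma\,t^*[j]^{\sigma-1}|a_j^Tr^*|\,\Delta_k[j]+o(\|\Delta_k\|).$$

Altogether, $\Delta_{k+1}=D\Delta_k+o(\|\Delta_k\|)$. Here $D$ is the direct sum of $M$ and a diagonal matrix with entries in $\{0,\sigma\}$.

Suppose $M$ has an eigenvalue larger than one. Let $\mu>1$ be the largest eigenvalue of $D$. Split vectors as $\Delta=\Delta^++\Delta^-$, where $\Delta^+$ lies in the eigenspace of $\mu$ and $\Delta^-$ lies in the sum of the other eigenspaces. Choose a norm of the form $\max(\|\Delta^+\|,\|\Delta^-\|)$ in which $\|D\Delta^-\|\le\mu'\|\Delta^-\|$ for some $\mu'\in(1,\mu)$.

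Choose $K$ so that the error term is at most $\frac12(\mu-\mu')\|\Delta_k\|$ for $k\ge K$. Then $\|\Delta_k^+\|\ge\|\Delta_k^-\|$ implies

$$\|\Delta_{k+1}^+\|\ge\tfrac12(\mu+\mu')\|\Delta_k^+\|\ge\|\Delta_{k+1}^-\|.$$

Since $\Delta_k\to0$, the difference $\Delta_K$ cannot be a nonzero eigenvector for $\mu$. The compact set $\zeta_K(E)$ therefore meets each line parallel to such an eigenvector at most once, and it is null by Fubini's theorem.

For large $K$, the vectors $\zeta_K$ and $|x_K|$ differ on $E$ by a fixed invertible diagonal matrix. Lemma 5 now shows that $E$ is null, a contradiction. ∎

Boundedness of the parameters, even away from zero, is not enough for sparsity.

**Theorem 3** *For every $p<1$ there are a $2\times3$ matrix $A$, a vector $b$, and a positive sequence $\lambda_k$ of period two with the following property. From a nonempty open set of starts, the iterates approach a cycle on which all three entries are nonzero.*

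*Proof:* For small $\epsilon>0$, put $e=(1,2,-\epsilon)^T$, $\nu=|e|^{-\sigma}$ and

$$z=\big(2+2^{-\sigma}\epsilon^{1+\sigma},\ -1-\epsilon^{1+\sigma},\ (2^{-\sigma}-2)\epsilon^\sigma\big)^T.$$

Then $z$ is orthogonal to $e$ and to $\nu$. Let $f=\nu z/e$ and $g=ez$, and let $h$ be the unit vector in the direction of $z\times\mathbf 1$. As $\epsilon\to0$,

$$g\to(2,-2,0)^T,\qquad h\to(-1,-2,3)^T/\sqrt{14},\qquad f^Tg\to4+2^{-\sigma}.$$

The first two entries of $f$ stay bounded, while $f[3]=(2-2^{-\sigma})/\epsilon\to\infty$. So we can fix $\epsilon$ with $(f^Th)(g^Th)>f^Tg>0$, and then fix $t>0$ with

$$\frac t{1+t}(f^Th)(g^Th)=f^Tg. \tag{8}$$

For small $\tau>0$, let $h_\tau$ be the unit vector in the direction of $z\times(\mathbf 1-\tau e)$, and put

$$Q=\frac{\tau\,ee^T}{e^T(\mathbf 1-\tau e)}+t\,h_\tau h_\tau^T .$$

This matrix is positive semidefinite, its kernel is spanned by $z$, and $Q(\mathbf 1-\tau e)=\tau e$. Write $Q=A^TA$ with $A$ of size $2\times3$, and let $b=A\mathbf 1$.

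A step with $\lambda=1$ maps $\mathbf 1$ to $(I+Q)^{-1}Q\mathbf 1=\tau e$. A step with $\lambda=0$ maps $\tau e$ back to $\mathbf 1$, because $A\mathbf 1=b$ and $\nu\perp z$. In the second step,

$$I-\Phi A=\frac{zz^T\operatorname{diag}(\nu)}{f^Tg}.$$

Formula (4) remains valid at $\lambda=0$ by smoothness. The Jacobian of the two steps together thus has rank at most one, and its trace is

$$\sigma^2\,\frac{f^T(I+Q)^{-1}g}{f^Tg}.$$

As $\tau\to0$, we have $(I+Q)^{-1}\to I-\frac t{1+t}hh^T$, so the trace tends to zero by (8). For small $\tau$ the cycle is therefore attracting. By the implicit function theorem, it persists when $\lambda=0$ is replaced by a small positive value. ∎

### 3.3 Practical Considerations

Theorem 1 concerns each run separately, so the parameters may depend on the iterates in any way. Every monotone choice gives convergence. For instance, the values proposed by an L-curve procedure can be replaced by their running minimum or maximum.

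Theorem 2 does not apply to general feedback rules. For differentiable rules, the statement of [1] about stable fixed points remains true.

**Proposition 1** *Let $p<1$ and $\lambda_k=\Lambda(x_k)\ge0$. A Lyapunov stable fixed point at which $\Lambda$ is differentiable is sparse.*

*Proof:* Restrict the iteration to the support $S$ of the fixed point, and suppose that $0\ne z\in\ker A_S$. For every value of the parameter, $z^T\operatorname{diag}(|x|^{-\sigma})x^+=0$. Differentiating at the fixed point shows that $z^T\operatorname{diag}(|x^*[S]|^{-\sigma})$ is a left eigenvector of the Jacobian, with eigenvalue $\sigma>1$. The point is therefore unstable. ∎

## 4 Basis Selection with a Prescribed Number of Vectors

Section 3.2.3 of [1] asks for a sequence $\lambda_k$ that leaves a given number $d<n$ of nonzero entries. The rule below raises the parameter until a gap opens after the $d$ largest entries, and then places the parameter inside the gap. The use of an order statistic follows the smoothing rule of [8].

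Let $\rho_k\ge\rho_k'$ be the $d$th and $(d+1)$th largest entries of $|x_k|$, and put $q_k=\rho_k'/\rho_k$. Fix $\beta\in(0,1-p)$ and a positive sequence $\theta_k\to\infty$, which may grow as slowly as desired. Set

$$\lambda_k=\begin{cases}\theta_k,&q_k>1/(k+2),\\ \text{the largest integer power of 2 not exceeding }\rho_k^\sigma q_k^\beta,&q_k\le1/(k+2).\end{cases} \tag{9}$$

### 4.1 Convergence Analysis

**Lemma 7** *Suppose that $a_i^Tb\ne0$ for all $i$, and fix a positive sequence $\lambda_k\to\infty$. For almost every $x_0$ and all $i\ne j$,*

$$\log|x_k[i]/x_k[j]|=c_{ij}\sigma^k+O(1)\quad\text{with }c_{ij}\ne0.$$

*Proof:* No column is deleted in Section 3.2, since $(\Phi b)[i]\sim\gamma[i]a_i^Tb/\lambda$ as $\gamma\to0$. By Lemma 5 we may assume that no entry vanishes. By (2), $\|x_k\|\le C2^{-k}$ for $k\ge1$, uniformly in $x_0$. So $r_k\to b$ uniformly, and for large $k$ the signs of $x_k$ are those of $A^Tb$. The vector $u_k=\log|x_k|$ satisfies

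$$u_{k+1}=\sigma u_k+\log|A^Tr_{k+1}|-(\log\lambda_k)\mathbf 1.$$

Subtracting two entries and solving the recursion gives the expansion.

For two runs, put $\delta_k=\sigma^{-k}(u_k-\tilde u_k)$. For large $k$ we have $\|r_{k+1}-\tilde r_{k+1}\|\le C2^{-k}\|u_{k+1}-\tilde u_{k+1}\|_\infty$, and hence

$$\|\delta_{k+1}-\delta_k\|_\infty\le C2^{-k}\|\delta_{k+1}\|_\infty .$$

For a sufficiently large fixed $K$, it follows that $\|\delta_k-\delta_K\|_\infty\le\|\delta_K\|_\infty/4$ for all $k\ge K$. Thus two runs whose vectors $u_K$ differ only in entry $i$ have different values of $c_{ij}$. By Fubini's theorem and Lemma 5, every compact set of starts with $c_{ij}=0$ is null. This proves the claim. ∎

**Theorem 4** *Let $p<1$ and $1\le d<n$, and suppose that every $d$ columns of $A$ are linearly independent. For almost every $b$ and almost every $x_0$, the algorithm (1) with rule (9) converges. The limit has exactly $d$ nonzero entries and is the least squares fit of $b$ on the selected columns.*

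*Proof:* For almost every $b$, all $a_i^Tb$ are nonzero, and $A_T^+b$ has no zero entry for any $T$ of size $d$. Fix such a $b$. The rule takes only countably many values, so Lemma 5 shows that almost every run has no zero entries. In particular, (9) is well defined.

Suppose the second case of (9) occurs at time $k$, and let $T$ index the $d$ largest entries. By (2), $x_{k+1}[T^c]=O(q_k^{\sigma-\beta})$. Also $\lambda_k/\gamma_k[i]\le q_k^\beta$ for $i\in T$, so Lemma 1(c) gives

$$x_{k+1}[T]=A_T^+b+O(q_k^\beta)+O(q_k^{\sigma-\beta}).$$

If $k$ is large enough, $T$ again indexes the $d$ largest entries. Since $\sigma-\beta>1$, we also have

$$q_{k+1}\le Cq_k^{\sigma-\beta}\le q_k/2\le1/(k+3).$$

The second case then applies at all later times, and $x_k$ converges to the least squares fit on $T$.

Otherwise the second case occurs only finitely often. The parameters then form one of countably many sequences that eventually equal $\theta_k$. By Lemma 7, outside a null set of starts we have $q_k\le\exp(-c\sigma^k)$ for some $c>0$ and all large $k$. This contradicts $q_k>1/(k+2)$. ∎

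Theorem 4 guarantees the number of columns and the best fit on them. It does not assert that they form the best subset of that size, which is NP-hard to find in general [13].
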